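# Querying in Optimal Expected Time with Multidimensional Learned Indexes

Claude

*Autonomous unpublished manuscript*

## Abstract

In one dimension, a learned index can answer queries in constant expected time with linear space, even when the keys are arbitrarily dependent. In higher dimensions, the counterpart of searching a sorted array is exact nearest neighbor search. For $d\ge3$, the best worst-case query time known for this problem with near-linear space is polynomial in the number $n$ of keys.

We determine the optimal expected time in every fixed dimension $d\geq 2$, for arbitrary keys and a query with bounded density. It is $\Theta(\log\log n)$ with linear space, and it is constant if and only if the space is $n^{1+\Omega(1)}$. We give an index that attains the whole trade-off between these extremes, and a matching cell-probe lower bound that holds even when every key and the query are uniformly distributed. For keys with $O(\log n)$-bit coordinates, we also give a linear-space index with polylogarithmic expected time under every square-integrable query density.

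## 1 Introduction

A learned index predicts where the answer to a query lies and then corrects the prediction by a local search [19]. Croquevielle, Yang, Liang, Hadian and Heinis [13] proved that one such index, the ESPC index, searches a sorted array in $O(1)$ expected time with linear space. They assume that the keys and the query have square-integrable densities on an interval. Notably, the keys may depend on each other in any way. Earlier analyses, such as [24], required independence.

Learned indexes are also used for spatial data, where dependence is the rule: locations lie along roads, and measurements lie near surfaces. The basic query there asks for the key nearest to a given point. For independent uniform keys, a grid answers it in constant expected time [5]. But a condition on the marginal densities says almost nothing about the geometry of the data, since any configuration acquires bounded marginals after a random translation. The Voronoi diagram may still have $\Theta(n^{\lceil d/2\rceil})$ faces, and the general structures with near-linear space take time about $n^{1-1/\lceil d/2\rceil}$ [1].

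In this work, we find the exact price of dependence. With linear space and a query of bounded density, the optimal expected time is $\Theta(\log\log n)$ in every fixed dimension $d\ge2$. Our index is always correct, assumes nothing about the keys, and reads only $O(1)$ of them on average. Our lower bound applies to every data structure, whatever models it uses. Thus the constant-time guarantee of [13] holds in dimension one and in no other dimension.

We also study the measure of difficulty proposed in [13], the squared $L^2$ norm of a density, which is determined by its Rényi entropy of order 2. We show that this measure, applied to the query alone, bounds the search time in every dimension, up to logarithmic factors.

The upper bounds rest on a covering lemma for the sections of a convex function, in the tradition of Macbeath regions and economic cap coverings [16, 4, 7]. The lower bound eliminates probes by publishing memory cells, following Pătraşcu and Thorup [21, 22]. Section 5.2 explains what is taken from these works.

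## 2 Preliminaries

### 2.1 Data

The dimension $d$ is fixed, and hidden constants depend only on $d$. We write $Q=[0,1]^d$, and $|S|$ for the volume of a set $S$. Logarithms are binary.

The keys $X_1,\dots,X_n\in\mathbb R^d$ have an arbitrary joint distribution. The query $q$ is independent of the keys and has a density $g$ on $Q$, which the index does not know. We set $\rho_g=\int g^2$, and note that $\rho_g\geq1$. Our upper bounds hold for every realization of the keys. In proving them we discard duplicate keys.

### 2.2 Learning Problem

A query asks for the label $i$ of a key that minimizes $\|q-X_i\|$. Define
$$h_i(x)=2\langle X_i,x\rangle-\|X_i\|^2 .$$
The nearest key maximizes $h_i(q)$. The object to be learned is therefore the convex function $\max_i h_i$. The Voronoi cell $V_i$ is the part of $Q$ on which $h_i$ attains the maximum.

### 2.3 Model of Computation

For upper bounds we use a RAM with unit-cost arithmetic and rounding, as in [13]. We write $\overline S_n$ for the worst-case space overhead and $\overline T_n$ for the expected query time. As in [13], training time is not counted.

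For the lower bound we use the cell-probe model. An index is an arbitrary measurable function of the keys, stored in cells of $w\geq\log n$ bits. The keys and their labels occupy $n$ further cells, in any order, and one probe reads a key exactly. The query algorithm knows $q$, may be randomized, must answer correctly, and pays only for its probes.

## 3 Main Results and EVS Index

### 3.1 Complexity Bounds

For $2\le B\le n$, let
$$\tau(n,B)=\log\Big(2+\frac{\log n}{\log B}\Big).$$

**Theorem 1.** *There is a procedure for building exact nearest neighbor indexes with $\overline S_n=O(Bn)$ and $\overline T_n=O(\|g\|_\infty\,\tau(n,B))$. The index consists of $O(\log n)$-bit words, and a query reads $O(\|g\|_\infty)$ keys in expectation.*

**Theorem 2.** *Let $d\ge2$. For all $n$, $B$ and $w$, there is a joint distribution of the keys, each of them uniform on $Q$, with the following property. For $q$ uniform on $Q$, every index with $Bn$ cells makes*
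$$\Omega\Big(\log\frac{\log n}{\log (Bw)}\Big)-O(1)$$
*probes in expectation.*

Suppose $w=\Theta(\log n)$. If $B\geq w$, then $\log(Bw)\le2\log B$. If $B<w$, both bounds are of order $\log\log n$. Since a query takes at least one unit of time, the bounds match in both cases.

**Corollary 3.** *For $d\ge2$, words of $\Theta(\log n)$ bits and bounded query densities, the optimal expected time with space $O(Bn)$ is $\Theta(\tau(n,B))$. In particular, it is $\Theta(\log\log n)$ with linear space, and it is $O(1)$ if and only if $B=n^{\Omega(1)}$.*

The next theorem removes the assumption that $g$ is bounded.

**Theorem 4.** *Suppose that the keys lie in $Q$ and that distinct keys are at distance at least $\delta\in(0,1]$. There is an exact nearest neighbor index with $\overline S_n=O(n)$ such that, for every density $g$ on $Q$,*
$$\overline T_n=O\big(\sqrt{\rho_g}\,\log^2 n\,\sqrt{\log(n/\delta)}\big).$$

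For fixed-point coordinates of $O(\log n)$ bits, this is $O(\sqrt{\rho_g}\log^{5/2}n)$. Finally, the method extends to several neighbors.

**Theorem 5.** *For distinct keys, there is a randomized index with $\overline S_n=O(n\log n)$ that, for each $k\leq n$, returns the exact $k$ nearest keys in expected time $O(\|g\|_\infty(k+\log\log n))$.*

### 3.2 Equal-Volume Section Index

The ESPC index uses a single regular grid. This fails already in the plane: if the keys are evenly spaced on a vertical line, each square of a $\sqrt n\times\sqrt n$ grid meets about $\sqrt n$ Voronoi cells. The *Equal-Volume Section* (EVS) index instead groups the Voronoi cells into convex sets of comparable volume. It gives each set a grid adapted to its shape.

Fix a continuous convex function $\varphi$ on $Q$. The *section* and the *height* of an affine function $\ell$ are
$$S(\ell)=\{x\in Q:\ell(x)\ge\varphi(x)\},\qquad t(\ell)=\max_Q\,(\ell-\varphi).$$
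Sections are convex. When $\varphi=\max_i h_i$, we have $S(h_i)=V_i$.

To *raise* $\ell$ is to add a nonnegative constant to it. The *expansion* of $\ell$ is
$$\ell^+=\ell+(\lambda-1)\,t(\ell),\qquad\text{where }\lambda=4d+4.$$
If $|S(\ell)|>0$, John's theorem [18] gives a point $c$ and an ellipsoid $E$ centered at the origin such that $c+E\subseteq S(\ell)\subseteq c+dE$. We call $c+E/2$ the *core* of $\ell$. Its volume is at least $|S(\ell)|/(2d)^d$.

The index is a tree. The root has section $Q$, and every other node is an affine function. We write $S_v$ for the section of node $v$. One level is built by the following procedure, whose input is a finite family $F$ with nonempty sections of volume at most $\varepsilon\leq1$.

> **Cover$(F,\varepsilon)$**
> 1. Raise a copy of each member of $F$ until its section has volume exactly $\varepsilon$.
> 2. Process the copies by nonincreasing height. If the core of a copy meets the section of an already selected copy $\ell$, make the original a child of $\ell^+$. Otherwise, select the copy and make the original a child of the copy's expansion.
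> 3. Return the expansions of the selected copies.

Each internal node $v$ gets a *frame*. This is a parallelepiped $P_v\supseteq S_v$ with $|P_v|=O(|S_v|)$, stored as an affine map from $P_v$ onto the unit cube. Appendix A shows that this map fits in $O(\log n)$ bits.

> **Algorithm 1. Construction of EVS index**
>
> **Input:** $\varphi$, affine functions $h_1,\dots,h_n$, and $B$.
> 1. Set $W=\max\{1,\sum_i|S(h_i)|\}$ and $r=n/W$. Create a leaf for each $h_i$ with a nonempty section. If the section has volume below $1/r$, raise the leaf until the volume is $1/r$.
> 2. Set $\varepsilon_0=1$, $m_j=\lambda^d\lceil(Br\varepsilon_j)^{1/(2d)}\rceil$ and $\varepsilon_{j+1}=\varepsilon_j/m_j$. Let $L$ be the first index with $\varepsilon_L<1/r$. Level $L$ is empty.
> 3. For $j=L-1,\dots,0$, let $F_j$ consist of level $j+1$ and the leaves with volume in $(\varepsilon_{j+1},\varepsilon_j]$. For $j\geq1$, level $j$ is Cover$(F_j,\varepsilon_j)$. Level $0$ is the root, whose children are $F_0$.
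> 4. Split the frame of each node of level $j$ into a regular grid of $m_j^d$ closed boxes. For each box, list the children whose sections meet it.

> **Algorithm 2. Evaluation of EVS index**
> 1. Visit the root.
> 2. At an internal node $v$ with $q\in P_v$, compute a box containing $q$ and visit every child on its list.
> 3. Return the labels of the visited leaves.

This is the predictive step. The corrective step compares the distances from $q$ to the returned keys.

## 4 Complexity Proofs and Analysis

### 4.1 Preliminary Results

The first lemma, proved in Appendix A, shows that the raising steps are well defined.

**Lemma 6.** *Suppose $S(\ell)\neq\emptyset$, and let $x^*$ maximize $\ell-\varphi$ on $Q$.*

*(a) For $\mu\ge1$, we have $S\big(\ell+(\mu-1)t(\ell)\big)\subseteq x^*+\mu\,(S(\ell)-x^*)$.*

*(b) If $|S(\ell)|\le\varepsilon\le1$, then $|S(\ell+a)|=\varepsilon$ for some $a\ge0$.*

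The next lemma explains why Cover works in order of height.

**Lemma 7.** *If $t(\ell')\le t(\ell)$ and the core of $\ell'$ meets $S(\ell)$, then $S(\ell')\subseteq S(\ell^+)$.*

*Proof.* Write $t=t(\ell)$ and consider the affine function
$$D=\ell-\ell'=(\ell-\varphi)-(\ell'-\varphi).$$
It is at most $t$ on $S(\ell')$. Let $x$ lie both in $S(\ell)$ and in the core $c+E/2$ of $\ell'$. Then $D(x)\ge-t(\ell')\geq -t$.

Take $y\in S(\ell')$ and set $\alpha=1/(2d+1)$. Since $y-x\in(d+\frac12)E$, the point $y'=x-\alpha(y-x)$ lies in $c+E\subseteq S(\ell')$. Therefore
$$\ell(y)-\varphi(y)\ \ge\ D(y)=\frac{(1+\alpha)D(x)-D(y')}{\alpha}\ \ge\ -(4d+3)\,t .$$
This says that $y\in S(\ell^+)$. ∎

**Lemma 8.** *Cover$(F,\varepsilon)$ returns $O(1/\varepsilon)$ nodes, whose sections have volumes in $[\varepsilon,\lambda^d\varepsilon]$. The selected copies have disjoint cores. The section of each member of $F$ lies in the section of its parent.*

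*Proof.* A selected core avoids the sections selected before it, and hence their cores. Each core has volume at least $\varepsilon/(2d)^d$, which gives the count. The volume bounds follow from Lemma 6(a). The inclusion follows from Lemma 7, because raising only enlarges a section. ∎

In particular, the nodes of level $j+1$ have volume at most $\lambda^d\varepsilon_{j+1}\le\varepsilon_j$, so every call to Cover is valid. Moreover, the sections of each level have total volume $O(1)$. The number of faces of the Voronoi diagram plays no role.

### 4.2 Main Probabilistic Bound

**Proposition 9.** *The EVS index uses $O(Bn)$ words. For every $q\in Q$, Algorithm 2 returns a list that contains all $i$ with $h_i(q)\ge\varphi(q)$. For uniform $q$, the list has expected length $O(W)$, and the expected time is $O(W+\tau(n,B))$.*

*Proof.* If $h_i(q)\ge\varphi(q)$, then $q$ lies in the sections of leaf $i$ and of all its ancestors. At each ancestor, the box of $q$ therefore lists the next node on the path, and the leaf is reached.

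*Depth.* Put $a_j=Br\varepsilon_j$. We have $a_0\le Bn$, $a_{j+1}\le a_j^{1-1/(2d)}$ and $a_{L-1}\ge B$. Hence $L=O(\tau(n,B))$.

*Time.* Let $u$ be a child of a node $v$ of level $j$. Let $U_u$ be the union of the boxes of $v$ that meet $S_u$, and map $P_v$ onto the unit cube. By Steiner's formula, the $(\sqrt d/m_j)$-neighborhood of a convex subset of the cube exceeds it in volume by $O(1/m_j)$. Mapping back gives
$$|U_u|\le|S_u|+O(\varepsilon_j/m_j)=O(|S_u|),\tag{1}$$
because $|S_u|\ge\varepsilon_{j+1}=\varepsilon_j/m_j$.

Node $u$ is visited only if $q\in U_u$, and the running time is proportional to the number of visited nodes. The leaves have total volume at most $W+n/r=2W$. The internal nodes have total volume $O(L)$. Summing (1) proves both expectation bounds.

*Space.* Level $j$ has $O(m_j^d/\varepsilon_j)$ boxes, each of volume $\Theta(\varepsilon_j/m_j^d)$. By (1), a child $u$ appears on $O(|S_u|\,m_j^d/\varepsilon_j)$ lists. The children of this level have total volume $O(W)$. Since $m_j^d=O(\sqrt{a_j})$, the level uses space
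$$O(Wm_j^d/\varepsilon_j)=O\big(Bn/\sqrt{a_j}\big).$$
The numbers $a_0,\dots,a_{L-1}$ decrease geometrically and are at least $2$. The total is therefore $O(Bn)$. ∎

### 4.3 Proof of Asymptotic Complexity

*Proof of Theorem 1.* Apply Proposition 9 with $\varphi=\max_i h_i$. The Voronoi cells have disjoint interiors, so $W=1$. Passing from the uniform density to $g$ multiplies each expectation by at most $\|g\|_\infty$. ∎

The proof uses only that the $h_i$ are distinct affine functions. It therefore also covers farthest neighbor and maximum inner product queries. Theorem 5 comes from a different choice of $\varphi$, and is proved in Appendix C.

#### 4.3.1 Distribution of query parameter

When $g$ is unbounded, small total volume is no longer enough, because $g$ could concentrate where many sections overlap. We control this overlap in $L^2$. For $x\in Q$ and $\xi\in\mathbb R^d$, define
$$\varphi^*(\xi)=\max_{y\in Q}\big(\langle\xi,y\rangle-\varphi(y)\big),\qquad \Phi(x,\xi)=\varphi(x)+\varphi^*(\xi)-\langle x,\xi\rangle\ge0 .$$
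The next lemma uses the method of analytic interpolation [23].

**Lemma 10.** *If $b$ is bounded and has compact support, then*
$$\Big\|\int e^{-\Phi(\cdot,\xi)}\,b(\xi)\,d\xi\Big\|_{L^2(Q)}\le(2\pi)^{d/2}\|b\|_2 .$$

*Proof.* For $a\in L^2(Q)$, set
$$F(z)=z^{d/2}\iint a(x)\,b(\xi)\,e^{-z\Phi(x,\xi)}\,d\xi\,dx .$$
This function is holomorphic for $\operatorname{Re}z>0$ and continuous on the closed half-plane. Since $\Phi\ge0$, it is at most a constant times $|z|^{d/2}$ there.

At $z=iy$ with $y\neq0$ real, the kernel is $e^{iy\langle x,\xi\rangle}$ multiplied by a function of $x$ and a function of $\xi$, both of modulus one. Plancherel's theorem gives $|F(iy)|\le(2\pi)^{d/2}\|a\|_2\|b\|_2$. By the Phragmén–Lindelöf principle, the same bound holds at $z=1$. ∎

**Lemma 11.** *Suppose $\ell_1,\dots,\ell_K$ have sections of volume $\varepsilon$, disjoint cores, and heights in $[t,2t]$ for some $t>0$. Then*
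$$\Big\|\sum_i\mathbf 1_{S(\ell_i^+)}\Big\|_2=O(\sqrt{K\varepsilon}).$$

*Proof.* Dividing all functions by $t$, we may assume $t=1$. Let $u_i=\ell_i-\varphi$, and let $x_i$ maximize $u_i$. Let $\|\cdot\|_i$ be the norm whose unit ball is the ellipsoid $E$ of $\ell_i$. In this norm, $S(\ell_i)$ has diameter at most $2d$. Lemma 6(a) gives $\|y-x_i\|_i\le2d\max\{1,1-u_i(y)\}$ for $y\in Q$. Since $u_i\leq2$, it follows that
$$u_i(y)\le3-\|y-x_i\|_i/(2d).\tag{2}$$

Define
$$\Xi_i=\{\xi:\ |\langle\xi-\nabla\ell_i,\,y\rangle|\le\|y\|_i/(4d)\ \text{ for all }y\in\mathbb R^d\}.$$
This is an ellipsoid of volume $\Theta(1/\varepsilon)$. Fix $\xi\in\Xi_i$ and put
$$G(y)=u_i(y)+\langle\xi-\nabla\ell_i,\,y-x_i\rangle .$$
Then $\Phi(y,\xi)=\max_Q G-G(y)$. We have $G(x_i)\ge1$, and (2) gives $G(y)\le3-\|y-x_i\|_i/(4d)$. Hence
$$\Phi(y,\xi)\ge\|y-x_i\|_i/(4d)-2.\tag{3}$$
If $y\in S(\ell_i^+)$, then $u_i(y)\ge-2(\lambda-1)$ and $\|y-x_i\|_i\le2d\lambda$. For such $y$,
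$$\Phi(y,\xi)\le3+2(\lambda-1)+\lambda/2\le3\lambda.\tag{4}$$

By (3), the set $\{y\in Q:\Phi(y,\xi)\le3\lambda\}$ has volume $O(\varepsilon)$. By (4), it contains the core of every $\ell_k$ with $\xi\in\Xi_k$. These cores are disjoint and have volume $\Omega(\varepsilon)$. Thus $b=\sum_i\mathbf 1_{\Xi_i}$ is $O(1)$ everywhere, and $\|b\|_2^2=O(K/\varepsilon)$.

Using (4) again,
$$\sum_i\mathbf 1_{S(\ell_i^+)}(x)\le O(\varepsilon)\int e^{-\Phi(x,\xi)}\,b(\xi)\,d\xi .$$
Lemma 10 completes the proof. ∎

*Proof of Theorem 4.* Let $\varphi=\max_i h_i$, and raise each $h_i$ by $\delta/n^3$. Every point added to its section lies in one of the slabs $\{0\le h_k-h_i\le\delta/n^3\}$ with $k\neq i$. These slabs have width at most $n^{-3}$. If the volume of the section is still below $n^{-2}$, raise the function until it equals $n^{-2}$. The resulting leaf has volume between $n^{-2}$ and $|V_i|+Cn^{-2}$, for a constant $C$.

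Run step 3 of Algorithm 1 on these leaves, with $\varepsilon_j=\lambda^{-dj}$ and with $L=O(\log n)$ the first index such that $\varepsilon_L<n^{-2}$. Build no grids. Bypass every non-root node that has a single child, and store the affine functions of the $O(n)$ remaining nodes.

A query keeps a priority queue, which initially holds the children of the root. An internal node $\ell$ has priority $\ell(q)$, and leaf $i$ has priority $h_i(q)$. We repeatedly remove an item of highest priority. If it is a leaf we return it, and otherwise we insert its children.

The queue always contains a nearest key or one of its ancestors, and this item has priority at least $\varphi(q)$. So every removed item has priority at least $\varphi(q)$. It follows that the returned leaf is correct, and that an internal node $v$ is removed only if $q\in S_v$.

We now count the removed nodes. A copy selected by Cover has height at least $\delta/n^3$. Its section is not all of $Q$, so its height is at most the oscillation of some $h_i-\varphi$ on $Q$, which is $O(1)$. The $O(1/\varepsilon_j)$ copies selected for level $j$ thus fall into $H=O(\log(n/\delta))$ dyadic classes of height. Let $K_1,\dots,K_H$ be the sizes of these classes. By Cauchy–Schwarz and Lemma 11,
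$$\sum_{v\text{ in level }j}\mathbb P(q\in S_v)\le\sqrt{\rho_g}\sum_{c=1}^H O\big(\sqrt{K_c\varepsilon_j}\big)=O\big(\sqrt{\rho_gH}\big).$$

It remains to count insertions. Bypassing does not change the number of children of a remaining node, so we count children in the original tree. Call a leaf *small* if its volume is at most $2Cn^{-2}$. Its parent has volume $O(n^{-2})$, and so contains $q$ with probability $O(\sqrt{\rho_g}/n)$. Small leaves therefore account for $O(\sqrt{\rho_g})$ insertions in expectation.

Each node $v$ has only $O(1)$ other children. Indeed, the cores belonging to its internal children are disjoint subsets of $S_v$ of volume $\Omega(|S_v|)$. The same is true of the interiors of the Voronoi cells of its leaf children that are not small.

In total there are $O(L\sqrt{\rho_gH})$ queue operations in expectation, each of cost $O(\log n)$. ∎

#### 4.3.2 Unbounded support

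Theorems 1 and 5 extend, with the same space bounds, to densities on $\mathbb R^d$ that satisfy
$$g(x)\le A\,\max\{1,\|x\|_\infty\}^{-(d+1)}.$$
The factor $\|g\|_\infty$ is replaced by $A$. This includes Gaussian and multivariate Cauchy queries.

Use one index for $[-1,1]^d$. Outside this cube, use one index for each choice of the coordinate of largest modulus and its sign. Suppose this coordinate is $x_1$. Then $h_i(x)/|x_1|$ is an affine function of $v=(x_2,\dots,x_d,1)/|x_1|$, which ranges over a box of constant size. The map $x\mapsto v$ has Jacobian $|x_1|^{-(d+1)}$, so $v$ has density at most $A$ there.

## 5 Analysis and Benchmarking

### 5.1 Lower Bound for Alternative Index Designs

The EVS index proceeds in stages because each frame tells it how to read the query at the next scale. We show that every index needs such stages. The argument is carried out for point location among non-crossing lines, and Appendix B transfers it to nearest neighbors.

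**The strip problem.** Let $N$ be a power of two, and let $R=[0,1]\times[0,N]$. Suppose $\beta:[0,N]\to\mathbb R$ is $\frac1{10}$-Lipschitz and vanishes at both ends. The *$\beta$-lines*
$$y=\sigma+x\beta(\sigma),\qquad\sigma\in[0,N],$$
partition $R$. We write $\sigma_\beta(q)$ for the parameter of the line through $q=(x,y)$. When $q$ is uniform on $R$, the pair $(x,\sigma_\beta(q))$ has density
$$(1+x\beta'(\sigma))/N\in[0.9/N,\ 1.1/N].\tag{5}$$
An instance consists of such a function $b$ and colors $\chi_0,\dots,\chi_{N-1}\in\{0,1\}$. The answer to $q$ is the color of its strip, that is, $\chi_{\lfloor\sigma_b(q)\rfloor}$.

**The hard distribution.** Fix $T\ge1$ and let $\eta=1/(100T)$. Take powers of two $M_0,\dots,M_T$ with $M_j=M_{j+1}^{40}$ and $M_0\le N$.

For each $j<T$, cut $[0,N]$ into blocks of length $M_j$. Give each block $I$ an independent *amplitude* $\theta_I$, uniform on $[0,\eta]$. Set $\beta_0=0$ and
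$$\beta_{j+1}(\sigma)=\beta_j(\sigma)+\theta_I\operatorname{dist}(\sigma,M_j\mathbb Z)\qquad(\sigma\in I).$$
All these functions are $\frac1{100}$-Lipschitz. Let $b=\beta_T$, and let the colors be independent fair bits. We write $\Theta_j$ for the collection of amplitudes used to define $\beta_j$.

**Proposition 12.** *Suppose the instance is stored in $Z\ge N$ cells of $w$ bits, and that $M_T\ge\max\{4Zw/N,\ 1/\eta\}$. Then every algorithm that makes at most $T$ probes errs with probability greater than $1/3$ on a random instance and a uniform query.*

We use the following standard consequence of Pinsker's inequality, in which $\mathrm H$ denotes Shannon entropy.

**Fact 13.** *Let $G,Y_1,\dots,Y_k$ be independent, and let $\Pi$ be discrete with $\mathrm H(\Pi\mid G)\le\eta^2k$. Let $f_1,\dots,f_k$ take values in $[0,1.1/k]$. Replacing each $Y_i$ by a copy independent of $(G,\Pi)$ changes $\mathbb E\sum_i f_i(G,\Pi,Y_i)$ by at most $\eta$.*

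Indeed, $\sum_i \mathrm I(Y_i;G,\Pi)\le \mathrm H(\Pi\mid G)$. So the average over $i$ of the total variation distance between the two laws is at most $\eta\sqrt{(\ln2)/2}<0.6\,\eta$.

Fix the map from instances to memory contents. A *stage-$j$ algorithm* makes $T-j$ probes and is deterministic given the following free inputs:

- the query $q$ and the amplitudes $\Theta_j$;
- random data $\omega$, independent of the instance and of $q$;
- an advice string $\Pi$, which is a function of the instance and $\omega$ satisfying $\mathrm H(\Pi\mid\Theta_j,\omega)\le\eta^2N/M_j$.

**Lemma 14.** *For $j<T$, a stage-$j$ algorithm with error probability $e$ yields a stage-$(j+1)$ algorithm with error probability at most $e+7\eta$.*

The idea is to slide the query along its line until its first probe falls in a published cell. The old algorithm does not know the direction of this line. Its first probe must therefore take many different values along it.

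*Proof.* Write $M=M_{j+1}$ and $p=M^{-4}$. Then $M_j=M^{40}$ and $M\ge1/\eta\geq100$. Let $c(q)$ be the address first probed by the old algorithm. The function $c$ is determined by $(\Theta_j,\omega,\Pi)$.

*New advice.* Call an address *heavy* if its preimage under $c$ has area greater than $1/p$, and *light* otherwise. At most $pN$ addresses are heavy. Using fresh randomness, sample each address independently with probability $p$. Append to $\Pi$ the contents of the heavy cells and the sampled cells, in order of address.

The new algorithm can compute these addresses. So the new conditional entropy is at most
$$\frac{\eta^2N}{M_j}+2pZw\le\frac{\eta^2N}{M_j}+\frac{N}{2M^3}\le\frac{\eta^2N}{M}.$$

*New algorithm.* Cut $[0,1]$ into intervals of length $M^{-2}$. The *piece* of $q=(x,y)$ is the part of the $\beta_{j+1}$-line through $q$ that lies above the interval containing $x$. Draw $q_1,\dots,q_{M^5}$ independently from the law of a uniform point of $R$ conditioned on this piece.

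Given the instance and $\omega$, each $q_i$ is uniform on $R$, and each pair $(q_i,q_{i'})$ with $i\ne i'$ has the law of $(q,q_1)$. By (5), the abscissa of $q_i$ has conditional density at most $2M^2$ on the piece.

If $c(q_i)$ is light, *mark* $q_i$ when this address was sampled. If it is heavy, mark $q_i$ with probability $p$, using a fresh coin. Run the old algorithm on the first marked point, and answer its first probe from the advice. If no point is marked, answer arbitrarily. All fresh randomness becomes part of the new $\omega$.

*The answer is preserved.* Let $\sigma,s$ be the parameter and slope of the $\beta_{j+1}$-line through $q$. Let $\sigma^*,s^*$ be those of the $b$-line through $q$. From $\sigma+xs=\sigma^*+xs^*$ we get $|\sigma-\sigma^*|\le|s-s^*|$. Since $\|b-\beta_{j+1}\|_\infty\le M/200$,
$$|s-s^*|\le M/200+|\sigma-\sigma^*|/10,$$
and hence $|s-s^*|\le M/180$.

The piece thus stays within vertical distance $1/(180M)$ of the $b$-line through $q$. On the piece, $\sigma_b$ differs from $\sigma^*$ by at most $\eta/100$. By (5), the whole piece lies in one strip except with probability at most $\eta$.

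*Collisions are rare.* Let $\mathcal C$ be the event that two of the $q_i$ have the same light address. We claim that $\mathbb P(\mathcal C)\le5\eta$.

For a block $I$ of length $M_j$, let $R_I$ be the region between the $\beta_j$-lines at its endpoints. These two lines are also $\beta_{j+1}$-lines, so every piece lies in a single region. The region is determined by $\Theta_j$ and has area at most $1.1M_j$. The pieces inside it are determined by $\Theta_j$ and $\theta_I$.

Given the instance and $\omega$, the probability of $\mathcal C\cap\{q\in R_I\}$ is therefore a function of $(\Theta_j,\omega,\Pi,\theta_I)$, bounded by $1.1M_j/N$. Apply Fact 13 with $G=(\Theta_j,\omega)$ and $k=N/M_j$. At a cost of $\eta$, we may fix $(\Theta_j,\omega,\Pi)$, and hence $c$, and draw the amplitudes $\theta_I$ afresh.

Call a piece *good* if its parameter satisfies $\operatorname{dist}(\sigma,M_j\mathbb Z)\ge\eta M_j$. By (5), the piece of $q$ is good except with probability at most $2.2\eta$.

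Fix $q=(x,y)\in R_I$. Let $\theta,\theta'$ be two values of $\theta_I$ for which its piece is good, with parameters $\sigma,\sigma'$ and slopes $s,s'$. As before, $|\sigma-\sigma'|\le|s-s'|$. The Lipschitz bound gives
$$|\theta-\theta'|\operatorname{dist}(\sigma,M_j\mathbb Z)\le|s-s'|+|\sigma-\sigma'|/10\le1.1\,|s-s'| .$$
Since $\theta_I$ has density $1/\eta$, the law of $s$ restricted to good pieces has density at most $1.1/(\eta^2M_j)\le2M^{-38}$.

Now $q_1=(x_1,\ y+(x_1-x)s)$. The event $|x_1-x|<M^{-16}$ has probability at most $4M^{-14}$. Outside this event, and restricted to good pieces, $q_1$ has planar density at most
$$2M^2\cdot2M^{-38}\cdot M^{16}=4M^{-20}.$$
If $c(q)$ is light, its preimage has area at most $M^4$. So the probability that the piece is good and that $q$ and $q_1$ share a light address is at most $8M^{-14}$. Summing over at most $M^{10}/2$ pairs gives $4M^{-4}\le\eta$. Altogether $\mathbb P(\mathcal C)\le\eta+2.2\eta+\eta\leq5\eta$, as claimed.

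*Total error.* Condition on the instance, the old $\omega$, the query and the points $q_i$. If $\mathcal C$ does not occur, the marks are independent and each has probability $p$. In that case no point is marked with probability $(1-p)^{M^5}\le\exp(-M)\le\eta$.

Since $q_i$ is uniform, the old algorithm errs on it with probability $e$. So the probability that $\mathcal C$ does not occur, $q_i$ is the first marked point, and the old algorithm errs on $q_i$ is at most $p(1-p)^{i-1}e$. These terms sum to at most $e$. The total error is at most $\eta+5\eta+\eta+e$. ∎

*Proof of Proposition 12.* Suppose the error is at most $1/3$. After fixing any coins and adding dummy probes, we have a stage-$0$ algorithm with empty advice. Applying Lemma 14 $T$ times gives a stage-$T$ algorithm with error at most $1/3+0.07<0.41$.

This algorithm makes no probes. Apply Fact 13 to the $N$ colors, with $G=(\Theta_T,\omega)$. Let $f_i$ be the probability over $q$ that the query lies in strip $i$ and the output equals $\chi_i$. By (5), $f_i\le1.1/N$. Against independent copies of the colors, the success probability is $1/2$. The true error is therefore at least $1/2-\eta\ge0.49$, a contradiction. ∎

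### 5.2 Comparison with Existing Methods

Table 1 lists the closest bounds.

| Method | Dimension | Space | Query time | Probabilistic model |
|---|---|---|---|---|
| ESPC [13] | $1$ | $O(n)$ | $O(1)$ | Dependent keys, $L^2$ densities |
| Grid [5] | fixed | $O(n)$ | $O(1)$ | Independent uniform keys |
| Chan–Pătraşcu [10] | $2$ | $O(n)$ | $O(\log n/\log\log n)$ | None |
| Clarkson [11] | fixed | $O(n^{\lceil d/2\rceil+\epsilon})$ | $O(\log n)$ | None |
| Agarwal–Matoušek [1] | fixed | near-linear | $O(n^{1-1/\lceil d/2\rceil+\epsilon})$ | None |
| Arya–Fu [3], approximate | fixed | $O(n)$ | $O(\log n)$ | Any keys, uniform query |
| Corollary 3 | fixed, $\geq2$ | $O(n)$ | $\Theta(\log\log n)$ | Any keys, bounded $g$ |
| Theorem 1 | fixed | $O(n^{1+\epsilon})$ | $O(1)$ | Any keys, bounded $g$ |
| Theorem 4 | fixed | $O(n)$ | $O(\sqrt{\rho_g}\log^{5/2}n)$ | Any $O(\log n)$-bit keys, $g\in L^2$ |

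*Table 1. Times are expected where a probabilistic model is listed. Answers are exact unless stated otherwise.*

**Random queries.** Arya and Fu [3] study arbitrary keys with a uniform query, but return approximate neighbors. Odds-on trees [6] are exact and adapt to the query distribution. They need a backup structure with logarithmic worst-case time, so they inherit its space.

**Coverings.** Lemmas 6–8 adapt the cap covering arguments of Ewald, Larman and Rogers [16], Bárány and Larman [4], and Brönnimann, Chazelle and Pach [7]. Arya, da Fonseca and Mount [2] built a hierarchy of Macbeath regions for approximate queries, with levels defined by distance to the boundary. Here the levels are defined by volume in the query space. This permits exact answers and keeps the grids small. Caffarelli and Gutiérrez [8] proved covering theorems for sections under a doubling condition on the Monge–Ampère measure. Lemmas 8 and 11 need no such condition.

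**Lower bounds.** Croquevielle, Sokolovskii and Heinis [14] prove one-dimensional lower bounds for piecewise models followed by a prescribed local search. Theorem 2 restricts neither the model nor the search.

The form of Theorem 2 and the use of published cells come from the predecessor bounds of Pătraşcu and Thorup [21, 22]. Random sampling of cells also appears in [20]. Those predecessor bounds do not apply here, because a uniform predecessor query takes constant expected time. Our hard instances hide the local *direction* of the Voronoi cells, which has no counterpart on the line.

## 6 Conclusions

With linear space, dependence among the keys costs nothing in dimension one and $\Theta(\log\log n)$ time in every higher fixed dimension. For bounded query densities, the EVS index attains the optimal trade-off at every space budget from linear upward.

Several questions remain. We do not claim that Theorem 4 is tight. We do not know whether $O(\log\log n)$ time is possible for all square-integrable densities, or whether the dependence on $\delta$ can be removed. Our constants grow at least exponentially with $d$, and we have not addressed training time or updates.

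## References

1. P. K. Agarwal, J. Matoušek. Ray shooting and parametric search. *SIAM J. Comput.*, 1993.
2. S. Arya, G. D. da Fonseca, D. M. Mount. Optimal approximate polytope membership. *SODA*, 2017.
3. S. Arya, H.-Y. A. Fu. Expected-case complexity of approximate nearest neighbor searching. *SIAM J. Comput.*, 2003.
4. I. Bárány, D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.
5. J. L. Bentley, B. W. Weide, A. C. Yao. Optimal expected-time algorithms for closest point problems. *ACM Trans. Math. Softw.*, 1980.
6. P. Bose, L. Devroye, K. Douïeb, V. Dujmović, J. King, P. Morin. Odds-on trees. arXiv:1002.1092.
7. H. Brönnimann, B. Chazelle, J. Pach. How hard is half-space range searching? *Discrete Comput. Geom.*, 1993.
8. L. A. Caffarelli, C. E. Gutiérrez. Real analysis related to the Monge–Ampère equation. *Trans. AMS*, 1996.
9. T. M. Chan. Random sampling, halfspace range reporting, and construction of $(\le k)$-levels in three dimensions. *SIAM J. Comput.*, 2000.
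10. T. M. Chan, M. Pătraşcu. Transdichotomous results in computational geometry, I: Point location in sublogarithmic time. *SIAM J. Comput.*, 2009.
11. K. L. Clarkson. A randomized algorithm for closest-point queries. *SIAM J. Comput.*, 1988.
12. K. L. Clarkson, P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
13. L. A. Croquevielle, G. Yang, L. Liang, A. Hadian, T. Heinis. Querying in constant expected time with learned indexes. arXiv:2405.03851.
14. L. A. Croquevielle, R. Sokolovskii, T. Heinis. Lower bounds for the algorithmic complexity of learned indexes. arXiv:2601.06629.
15. T. H. Cormen, C. E. Leiserson, R. L. Rivest, C. Stein. *Introduction to Algorithms*. MIT Press, 2022.
16. G. Ewald, D. G. Larman, C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 1970.
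17. R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, 2014.
18. F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
19. T. Kraska, A. Beutel, E. H. Chi, J. Dean, N. Polyzotis. The case for learned index structures. *SIGMOD*, 2018.
20. R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.
21. M. Pătraşcu, M. Thorup. Time-space trade-offs for predecessor search. *STOC*, 2006.
22. M. Pătraşcu, M. Thorup. Randomization does not help searching predecessors. *SODA*, 2007.
23. E. M. Stein. Interpolation of linear operators. *Trans. AMS*, 1956.
24. S. Zeighami, C. Shahabi. On distribution dependent sub-logarithmic query time of learned indexing. *ICML*, 2023.

## A Proof of Lemma 6 and Representation of Frames

We use basic facts about convex sets, for which see [17].

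*Proof of Lemma 6.* The function $u=\ell-\varphi$ is concave, and its maximum is $t=t(\ell)\ge0$. If $u(y)\ge-(\mu-1)t$, then
$$u\big(x^*+(y-x^*)/\mu\big)\ge(1-1/\mu)\,t+u(y)/\mu\ge0 .$$
This proves (a).

For (b), the function $a\mapsto|\{u\ge-a\}|$ is nondecreasing and right-continuous, and it equals $1$ for large $a$. It has no jump at any $a>0$, because a level set of a concave function below its maximum has volume zero. The intermediate value theorem gives the claim. ∎

**Frames.** The root uses $Q$ as its frame. Every other internal node of Algorithm 1 has $|S_v|\ge1/r\geq1/n$. Write its John ellipsoid as $c+A\mathbb B$, where $\mathbb B$ is the unit ball. The ellipsoid lies in $Q$ and has volume $\Omega(1/n)$. Hence $\|A\|=O(1)$ and $\|A^{-1}\|=O(n)$.

The map
$$x\mapsto(\tfrac12,\dots,\tfrac12)+A^{-1}(x-c)/(4d)$$
sends $S_v$ into $[\frac14,\frac34]^d$. It has coefficients $O(n)$ and determinant of modulus $\Theta(1/|S_v|)$.

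Round the coefficients to multiples of a sufficiently small power of two that depends only on $d$. The image of $S_v$ stays in the unit cube. Since $\|A\|=O(1)$, the determinant changes by at most a factor of two. The rounded map takes $O(\log n)$ bits, and we let $P_v$ be the preimage of the unit cube under it.

## B Proof of Theorem 2

Let $N$ be the largest power of two with $2N\le n$. Let $M$ be the least power of two above $CBw$, for a large constant $C$. Choose the largest integer $T$ with $M^{40^T}\le N$, and set $M_T=M$. Then
$$T=\log_{40}\frac{\log n}{\log(Bw)}-O(1).$$
We may assume that $T\geq2$ and that $n$ is large, since otherwise there is nothing to prove. As $T\le\log\log N$ and $w\geq\log n$, we have $M_T\ge100T=1/\eta$.

**From lines to keys.** Draw an instance of the strip problem, and scale the vertical axis by $1/N$. For $0\le i\le N$, let $\Lambda_i$ be the scaled $b$-line with parameter $i$. These lines have slopes of modulus at most $1/20$. Over $0\le x\le1$, the vertical gap between consecutive lines lies in $[0.9/N,\,1.1/N]$.

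Let $z_1$ be the point of $\Lambda_1$ with abscissa $1/2$. Let $z_{i+1}$ be the point where the normal to $\Lambda_i$ at $z_i$ meets $\Lambda_{i+1}$. Each step changes the abscissa by at most $0.06/N$, so all abscissas lie in $[0.4,0.6]$.

For $1\le i<N$, place keys $p_i^-$ and $p_i^+$ on the normal to $\Lambda_i$ at $z_i$, at distance $N^{-3}$ below and above $z_i$. Round their coordinates to multiples of $N^{-6}$. All these keys lie in the unit square. Over $0\le x\le1$, their bisectors are located as follows.

- The bisector of $p_i^-$ and $p_i^+$ is within $O(N^{-3})$ of $\Lambda_i$.
- The bisector of $p_i^+$ and $p_{i+1}^-$ is within $O(N^{-2})$ of the bisector of $z_i$ and $z_{i+1}$. The latter is parallel to $\Lambda_i$, at a vertical distance between $0.45/N$ and $0.55/N$ above it.

Thus the bisectors of consecutive keys in the sequence $p_1^-,p_1^+,p_2^-,\dots$ are disjoint and occur in this order from bottom to top. Along the sequence, the distance to a query in the square first decreases and then increases. So the nearest key is determined by the position of the query among these bisectors.

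Outside a set of area $O(N^{-2})$, the label of the nearest key therefore identifies the strip. It is strip $i$ for $p_i^+$, and strip $i-1$ for $p_i^-$. Repeat one key to obtain exactly $n$ keys.

**Uniform marginals.** Shrink the square by a factor of two and embed it in the first two coordinates of $\mathbb R^d$. Translate it by a vector $v$ uniform on $[0,\frac12]^2\times[0,1]^{d-2}$. Key $i$ now has a density $f_i\le4$ on $Q$.

With probability $1/4$, use these keys. Otherwise, draw the keys independently, with densities $\frac43(1-f_i/4)$. Under this mixture, every key is exactly uniform on $Q$.

**Reduction.** Suppose an index makes $P$ probes in expectation. Condition on the first case of the mixture, and on the first two coordinates of $q$ lying in the translated square. This event has probability $1/16$, so the conditional expectation is at most $16P$.

Fix $v$, the remaining coordinates of $q$, and all coins so that the expectation remains at most $16P$. The remaining coordinates do not affect which key is nearest. Given $v$, a key and its label take $O(\log n)$ bits. The index, the keys and the table of colors therefore fit in $Z=O(Bn)$ cells of $O(w)$ bits. For $C$ large enough, the hypothesis of Proposition 12 holds.

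Suppose $16P\le(T-1)/4$. Stop the search after $T-1$ probes, and use one more probe to read the color of the strip found. By Markov's inequality, this solves the strip problem with error at most $1/4+O(N^{-2})\le1/3$, contradicting Proposition 12. Hence $P>(T-1)/64$, which proves the theorem. ∎
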